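\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\vare}{\varepsilon}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Isky}{\mathcal{I}_{\rm sky}}
\newcommand{\Qoff}{Q_{\rm off}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Leftmost}{\textsc{Leftmost}}
\newcommand{\Duel}{\textsc{Duel}}
\newcommand{\Reweight}{\textsc{Reweight}}

\title{\bfseries Optimal Algorithms for Range Searching over\\ a Stream of Bandit Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

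\begin{document}
\maketitle

\begin{abstract}
In bandit range searching, $n$ arms sit on the real line and one must find, with probability $1-\delta$, an $\vare$-optimal arm in each of a given collection of intervals. If the arms are always available, then $O(\frac{n}{\vare^2}\log\frac{\tau}{\vare\delta})$ samples suffice, where $\tau$ is the size of an optimal hitting set of the intervals.

This paper asks what happens when the arms arrive one by one and each can be sampled only on arrival. The restriction is known to be free for best-arm and top-$k$ identification. We show that range searching pays for it, and we determine the price. For every collection with $U\ge 1/\vare$ distinct endpoints, the sample complexity is
\[
\Theta\left(\frac{n}{\vare^2}\log\frac{\min\{n,\ \frac{\tau}{\vare}\log(2+U/n)\}}{\delta}\right).
\]
The new doubly logarithmic term disappears if $O(\tau/\vare)$ arms may be retained for later sampling, and this many can be necessary. For the skyline problem with real coordinates, the complexity drops from $n\log n$ to $n$ at exactly $\lfloor 1/\vare\rfloor$ retained arms (for small $\delta$ and non-integral $1/\vare$). Finally, we treat multi-dimensional weights and arbitrary families of ranges.
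\end{abstract}

\section{Introduction}
Barman, Krishnamurthy, and Rahul~\cite{BKR} introduced range searching over multi-armed bandits (MAB). Each of $n$ arms has a known point on the line and an unknown mean, called its weight. Given a collection of intervals, the task is to name an arm of nearly maximum weight inside every interval. In their motivating example, an arm is a crowdworker, its point is the worker's price, and its weight is the worker's skill. The platform wants a skilled worker in every price range.

The algorithms of~\cite{BKR} see all the prices at the outset, and they return to the same workers over many elimination rounds. A platform, however, meets its workers one at a time. It learns a price when the worker signs up, and that may be its only chance to run a test. Is one interview per worker enough?

There is good reason to expect so. A near-best arm, and even $k$ near-best arms, can be found with the optimal number of samples without ever going back to an arm~\cite{FOP,JHTX}. The current work shows that range searching behaves differently. The cost of never going back is governed by a quantity that is absent from the offline bounds, namely the number of interval endpoints per arm.

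\paragraph{Our Contributions and Techniques.}
We consider single-pass algorithms that may keep a \emph{pool} of $m$ earlier arms available for sampling. With $m=0$ there is no recall at all. The algorithm may remember anything it has seen and may name any arm in its answers. Weights lie in $[0,1]^d$, and for $d>1$ the answer to an interval is an $\vare$-Pareto optimal set. Let $\tau$ be the size of an optimal hitting set of the intervals, let $U$ be their number of distinct endpoints, and put $\kappa=\tau\vare^{-d}$. We show the following.
\begin{itemize}
\item[(i)] For \emph{every} collection with $U\ge\vare^{-d}$ and every $n\ge d$, the sample complexity without recall is
\[
\Theta\left(\frac{n}{\vare^2}\log\frac{\min\{n,\ \kappa\log(2+U/n)\}}{\delta}\right).
\]
The offline complexity is the same expression without the factor $\log(2+U/n)$ (Theorems~\ref{thm:intervals} and~\ref{thm:tight}).
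\item[(ii)] A pool of $2(\tau+1)\lceil 5/\vare\rceil^d$ arms always restores the offline complexity (Theorem~\ref{thm:pool}). On some collections, a pool of $\frac{\tau}{2}\lfloor\frac{1}{8\vare}\rfloor^d$ arms saves at most a constant factor over having no pool (Theorem~\ref{thm:tight}). For the skyline problem we locate the transition exactly (Theorem~\ref{thm:skyline}).
\item[(iii)] For any family of $q$ ranges over any ground set, $O(\frac{n}{\vare^2}\log\frac{s\log q}{\vare^d\delta})$ samples suffice without recall (Theorem~\ref{thm:general}). Here $s$ is the star number of the family, which lies between $\tau$ and $2\tau$ for intervals.
\end{itemize}
To illustrate (i), fix $\tau,\vare,\delta$, and $d$. The offline problem takes $\Theta(n)$ samples. Without recall, it takes $\Theta(n)$ if $U=O(n)$, $\Theta(n\log\log n)$ if $U=n^2$, and $\Theta(n\log n)$ if $U=2^n$. The loss comes from not knowing the future points. If their set is announced in advance, our algorithm attains the offline bound without recall, in any arrival order.

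Our algorithms first label each arm with a cheap estimate of its weight. A label can then be checked with any chosen effort. The checks are designed so that, after conditioning, they err on one side only. Range searching thereby reduces to finding the leftmost arm whose label would survive every check. The incumbent can change up to $n$ times, so we cannot afford to check each challenger thoroughly. We set the efforts using counters on the nodes of dyadic trees of height about $\log(U/n)$. The total effort is then linear, and the error probability grows only in proportion to the height.

The lower bound places the arms by bisection, so that each arrival could be the leftmost good arm. An algorithm that rarely mistakes a bad arm for this one must spend about $\vare^{-2}\log k$ samples on many good arms of a $k$-step bisection. Restarting the bisection $n/k$ times uses fewer than $n2^k$ endpoints, which permits $k\approx\log(U/n)$.

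\paragraph{Related Work.}
Finding one $\vare$-optimal arm takes $\Theta(\frac{n}{\vare^2}\log\frac1\delta)$ samples~\cite{EMM,MT}. Cheu, Sundaram, and Ullman~\cite{CSU} settled the offline skyline problem, in which the intervals are all the prefixes. Barman et al.~\cite{BKR} gave an offline upper bound of $O(\frac{nd}{\vare^2}\log\frac{\tau d}{\vare\delta})$ for all collections, and a lower bound of $\Omega(\frac{n}{\vare^2}\log\frac\kappa\delta)$ for a particular one. From their paper we borrow the slabs, the grid with its representative arms, and the staircase of weights used in the lower bounds. Gap-dependent offline bounds for overlapping groups of arms appear in~\cite{SBC}.

The pool is the arm memory of Assadi and Wang~\cite{AW}; see also~\cite{MPK}. Falahatgar, Orlitsky, and Pichapati~\cite{FOP} found a near-best arm with one interview per arm under random arrival order. Jin, Huang, Tang, and Xiao~\cite{JHTX} handled arbitrary orders and the top-$k$ problem. The idea of letting the effort grow with the incumbent's tenure comes from these works, and our subroutine in Section~\ref{sec:pool} is a variant of the king-and-challenger scheme of~\cite{AW}. Braverman et al.~\cite{BWWZ} study sliding windows, which are ranges in arrival time. We know of no earlier work on skylines or range searching in which arms arrive in an order unrelated to their points.

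Several standard tools also appear below: the comparison of successive estimates, as in Lepski's method~\cite{Lep}; the bisection adversary for thresholds~\cite{Lit}; multiplicative weights~\cite{LW}; and the star number~\cite{HY}.

\medskip\noindent\emph{Naive Algorithms:}
Sampling every arm $O(\frac1{\vare^2}\log\frac{nd}\delta)$ times makes all the estimates accurate at once, and it needs no recall. By (i), this is optimal for the skyline problem with real coordinates. In that setting, the savings of~\cite{CSU,BKR} depend entirely on being able to revisit arms or to see the points ahead of time.

\section{Notation and Preliminaries}
An instance is a sequence of $n\ge2$ arms, fixed in advance. Arm $a$ has a point $p_a\in\mathbb R$ and a distribution on $[0,1]^d$ with mean $\mu_a$, its \emph{weight}. Points may coincide. We say that $a$ lies in $I$ if $p_a\in I$. The ranges form a finite collection $\I$ of closed bounded intervals with non-empty interiors, and $U$ counts their distinct endpoints. We also consider one infinite collection, $\Isky=\{[0,x]:x\ge1\}$, which models the skyline problem.

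Throughout, $\vare,\delta\in(0,1/64]$, $\log$ has base two, $\one$ is the all-ones vector, and vectors are compared coordinatewise. Hidden constants are absolute unless stated otherwise.

\begin{definition}[Correct answers~\cite{BKR}]\label{def:correct}
A set $T$ of arms in $I$ is \emph{$\vare$-Pareto optimal} for $I$ if (a) each arm $b$ in $I$ satisfies $\mu_a\ge\mu_b-\vare\one$ for some $a\in T$, and (b) no $a\in T$ and $b$ in $I$ satisfy $\mu_b\ge\mu_a+\vare\one$. For $d>1$, a correct answer to $I$ is such a set. For $d=1$, it is a single arm in $I$ whose weight is within $\vare$ of the largest in $I$.
\end{definition}
When $d=1$, any member of an $\vare$-Pareto optimal set is a correct answer. An algorithm is \emph{$(\vare,\delta)$-PAC} if, on every instance, with probability at least $1-\delta$ it answers correctly all the ranges that contain an arm.

\begin{definition}[Pool size]
An algorithm with \emph{pool size $m$} knows $\I,n,\vare,\delta$ and starts with an empty pool. In step $a=1,\dots,n$, it learns $p_a$ and adds arm $a$ to the pool. It then samples arms of the pool adaptively, and releases arms until at most $m$ remain. A released arm cannot be sampled again. The answers are given after step $n$ and may include released arms.
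\end{definition}
Write $Q_m$ for the least worst-case expected number of samples of an $(\vare,\delta)$-PAC algorithm with pool size $m$. Define $\Qoff$ likewise for algorithms that see all the points and can sample all the arms from the start. Clearly $\Qoff\le Q_m\le Q_0$. These definitions apply equally to any family of ranges over any ground set.

\paragraph{Hitting Sets, Slabs, and Stars.}
Let $e_1<\dots<e_\tau$ be a smallest set of points that meets the interior of every interval, and put $\kappa=\tau\vare^{-d}$. The \emph{slabs} $(-\infty,e_1],(e_1,e_2],\dots,(e_\tau,\infty)$ partition the line. Every interval contains some $e_i$, so it meets each slab in a (possibly empty) prefix or suffix of that slab.

A \emph{star} of size $s$ consists of points $x_1,\dots,x_s$ and ranges $R_1,\dots,R_s$ such that $x_i\in R_j$ iff $i=j$. The \emph{star number} $s$ of a family is the largest size of a star. We use two consequences.
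\begin{itemize}
\item[(P1)] Every set of arms has a subset of size at most $s$ that meets the same ranges.
\item[(P2)] Every finite set of ranges has a subset of size at most $s$ with the same union.
\end{itemize}
Indeed, in an inclusion-minimal such subset each arm has a private range (respectively, each range has a private point), and this gives a star.

For intervals, $\tau\le s\le2\tau$. The greedy hitting-set algorithm finds $\tau$ intervals with disjoint interiors, and these form a star with their midpoints. Conversely, suppose three intervals of a star contain $e_i$. Then two of their points lie weakly on the same side of $e_i$, and the interval of the farther point contains the nearer one, a contradiction.

\section{Bandit Range Searching without Recall}\label{sec:norecall}

\subsection{Labels and Tests}
Fix $\gamma,\eta\in(0,1/2]$, and let
\[
N=\left\lceil\frac{50}{\gamma^2}\left(12+\ln\frac{2d}{\eta^2}\right)\right\rceil,
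\qquad \gamma_j=\frac{\gamma}{10}\left(\frac45\right)^j .
\]
Split the infinite sequence of samples of an arm $a$ into batches $j=0,1,2,\dots$, where batch $j$ has $2^jN$ samples and empirical mean $X_j$. The \emph{label} of the arm is $\muhat_a=X_0$, and it is drawn on arrival.

For $j\ge1$, \emph{stage $j$ succeeds} if $\|X_j-X_{j-1}\|_\infty\le\gamma_j+\gamma_{j-1}$, with one exception: an independent coin makes stage $1$ fail outright with probability $\eta$. The arm is \emph{sound} if all of its infinitely many stages succeed. For an \emph{effort} $w\ge1$, the procedure $\Test(a,w)$ runs stages $1,\dots,1+\lfloor\log w\rfloor$, stops at the first failure, and reuses any batches already drawn. The arm \emph{passes} if none of these stages fails.

Let $\F$ denote the labels of all the arms together with the set of sound arms. The algorithm cannot observe soundness, but the analysis conditions on it. The extra coin makes this conditioning harmless. The next lemma is proved in Appendix~\ref{app:test}.

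\begin{lemma}\label{lem:test}
\begin{itemize}
\item[(i)] Each arm is unsound with probability at most $2\eta$. Almost surely, every sound arm satisfies $\|\muhat_a-\mu_a\|_\infty\le\gamma$.
\item[(ii)] Given $\F$, the stage outcomes of different arms are independent. A sound arm passes every test. For each fixed $w$, an unsound arm passes $\Test(a,w)$ with conditional probability at most $\eta w^{-3}$.
\item[(iii)] A sound arm whose tests have effort at most $w$ is sampled at most $4wN$ times. An unsound arm, however it is tested, is sampled at most $3N$ times plus an excess of conditional expectation at most $\eta N$.
\end{itemize}
\end{lemma}

The \emph{load} of a subroutine is the sum, over the sound arms it tests, of the largest effort it applies to the arm. By (iii), an algorithm whose subroutines always have total load $O(n)$ draws $O(nN)$ samples in expectation.\footnote{By Markov's inequality, the total excess is at most $nN$ with probability at least $1-\eta$. Hence, after halving $\delta$, all our upper bounds can be enforced as hard budgets.}

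Unless stated otherwise, take $\gamma=\vare/5$. Partition $[0,1]^d$ into $D=\lceil1/\gamma\rceil^d$ \emph{cells}, which are cubes of side at most $\gamma$.

\begin{definition}[Cover]
A set $C$ of sound arms is a \emph{cover} if the following holds for every range $I$ and every cell: if $I$ contains a sound arm with label in the cell, then $I$ contains such an arm from $C$.
\end{definition}
Let $T_I(C)$ consist of those arms of $C$ in $I$ whose label is not strictly exceeded, in all coordinates, by the label of another arm of $C$ in $I$.

\begin{lemma}\label{lem:cover}
With probability at least $1-2sD\eta$, the set $T_I(C)$ is $\vare$-Pareto optimal for every cover $C$ and every range $I$ that contains an arm.
\end{lemma}
\begin{proof}
For each cell, apply (P1) to the arms whose true weight is in the cell, and call the selected arms \emph{representatives}. They form a fixed set of at most $sD$ arms, so all of them are sound with the stated probability. Assume that they are.

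Let $b$ be an arm in $I$. Some representative $r$ in $I$ has $\mu_r\ge\mu_b-\gamma\one$, and so $\muhat_r\ge\mu_b-2\gamma\one$. Hence some $c\in C$ in $I$ has $\muhat_c\ge\mu_b-3\gamma\one$. There is an $a\in T_I(C)$ with $\muhat_a\ge\muhat_c$, and it satisfies $\mu_a\ge\mu_b-4\gamma\one$. This proves (a). If some $a'\in T_I(C)$ had $\mu_b\ge\mu_{a'}+5\gamma\one$, then $\muhat_c\ge\muhat_{a'}+\gamma\one$, contrary to the definition of $T_I(C)$. This proves (b).
\end{proof}

\subsection{Algorithm for Intervals}
The core task is as follows. A stream of arms is given, each with a key, and we must return a sound arm whose key is least among the sound arms, or report that no arm is sound. Algorithm~\ref{alg:leftmost} does this for keys in $\{0,\dots,B2^h-1\}$. A \emph{node} is a set $\{i2^j,\dots,(i+1)2^j-1\}$ with $i\ge0$ and $0\le j\le h$. Nodes of length $2^h$ are called \emph{blocks}.

\begin{algorithm}[ht]
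\small
\caption{$\Leftmost$: finds a sound arm of least key without recall}\label{alg:leftmost}
{\bf Input:} Integers $B\ge1$ and $h\ge0$, and a stream of arms with keys $y_a\in\{0,\dots,B2^h-1\}$.
\begin{algorithmic}[1]
\State Set $\mathit{leader}\gets\text{none}$, $x\gets B2^h$, and $c(v)\gets0$ for every node $v$
\For{each arriving arm $a$ with $y_a<x$}
\State Let $v$ be the longest node that contains $y_a$ but not $x$, and set $c(v)\gets c(v)+1$
\State Set $w\gets c(v)+\lfloor x/2^h\rfloor-\lfloor y_a/2^h\rfloor$
\State If $a$ passes $\Test(a,w)$, set $\mathit{leader}\gets a$ and $x\gets y_a$
\EndFor
\State \Return $\mathit{leader}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:leftmost}
On a stream of $n'$ arms, $\Leftmost$ has load at most $n'+B$. Given $\F$, it errs with probability at most $2(h+1)\eta$.
\end{lemma}
\begin{proof}
Sound arms pass, so for the load it suffices to sum the efforts of the passed tests. The node $v$ used in a test lies entirely below $x$. After a pass, $x$ belongs to $v$, and $x$ never increases. Hence $v$ is never used again. The counters of the passed tests therefore sum to at most $n'$, and the remaining terms telescope to at most $B$.

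Let $y^*$ be the least key of a sound arm, with $y^*=B2^h$ if there is none. Call a test \emph{risky} if its arm $a$ is unsound and $y_a\le y^*\le x$. Suppose that no risky test is passed. If no arm is sound, then no leader is ever chosen. Otherwise, $x\ge y^*$ holds throughout, and only a sound arm can set $x=y^*$. Moreover, $x\le y^*$ once a sound arm of key $y^*$ has arrived. In both cases the output is correct.

Given $\F$, the effort of a test and whether it is risky are determined by the earlier arms. By Lemma~\ref{lem:test}(ii), the error probability is thus at most $\eta\,\E\sum w^{-3}$, where the sum is over the risky tests. We bound this sum in every execution.

\noindent Case I: the node $v$ is not a block. Its parent contains both $y_a$ and $x$, and hence $y^*$, and $v$ is the lower half of this parent. There are at most $h$ such nodes. Each contributes at most $\sum_{c\ge1}c^{-3}<2$.

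\noindent Case II: $v$ is a block. Put $j=\lfloor y^*/2^h\rfloor-\lfloor y_a/2^h\rfloor\ge0$. Then $w\ge c(v)+j$, and each pair $(c(v),j)$ occurs at most once. These tests contribute at most $\sum_{c\ge1,j\ge0}(c+j)^{-3}=\sum_{i\ge1}i^{-2}<2$ in total.
\end{proof}

\begin{theorem}\label{thm:intervals}
For every finite collection of intervals,
\[
Q_0=O\left(\frac n{\vare^2}\log\frac{\kappa\log(2+U/n)}{\delta}\right).
\]
If the set of points is known in advance, then $O(\frac n{\vare^2}\log\frac\kappa\delta)$ samples suffice without recall.
\end{theorem}
\begin{proof}
The $U$ endpoints and the open gaps around them partition the line into $2U+1$ pieces. Number the pieces $0,\dots,2U$ from left to right, and let the \emph{rank} of an arm be the number of its piece. Arms of equal rank lie in the same intervals.

For each slab and each cell, run two copies of $\Leftmost$ on the arms that lie in the slab and have their label in the cell. One copy uses the rank as the key, and the other uses $2U$ minus the rank. There are $K=2(\tau+1)D\le\kappa^2$ copies. Let $B=\lceil n/K\rceil$, let $h\ge0$ be the least integer with $B2^h>2U$, and let $\eta=\delta/(2K(h+2))$. With $C$ the set of returned arms, answer each interval $I$ by $T_I(C)$.

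Suppose that all the copies are correct, and let $b$ be a sound arm in $I$. If $I$ meets the slab of $b$ in a prefix, then the first copy that received $b$ returns a sound arm with the same slab and cell and with no larger rank. That arm lies in $I$. For a suffix, the second copy serves. Hence $C$ is a cover. Since $sD\le K$, Lemmas~\ref{lem:cover} and~\ref{lem:leftmost} bound the failure probability by $2K\eta+2K(h+1)\eta=\delta$.

Each arm enters two copies, so at most $\min\{K,2n\}$ copies receive an arm. The total load is at most $2n+\min\{K,2n\}B\le5n$, and the algorithm draws $O(nN)$ samples in expectation. Finally, $h\le\log(4K)+\log(2+U/n)$ and $d\le\kappa$, which gives the stated bound.

If the set of points is known, define the rank of an arm as the number of distinct points to its left, and use the same algorithm with $n$ in place of $U$.
\end{proof}

\subsection{Algorithm for General Ranges}
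For an arbitrary family of ranges, we replace the counters by multiplicative weights on the ranges. To avoid confusion with the weights of the arms, we call them \emph{masses}. To \emph{prune} a set of arms, scan it from the latest arrival to the earliest, and delete an arm whenever the remaining arms still meet the same ranges.

\begin{algorithm}[ht]
\small
\caption{$\Reweight$: finds a few sound arms that meet every range containing a sound arm}\label{alg:reweight}
{\bf Input:} A family of $q$ ranges, a parameter $\theta>0$, and a stream of arms.
\begin{algorithmic}[1]
\State Declare every range open, with mass $1$, and set $W\gets\emptyset$
\For{each arriving arm $a$ that lies in an open range}
\State Let $\pi$ be the fraction of the total open mass on the ranges containing $a$, and set $w\gets1+\theta\pi$
\State If $a$ passes $\Test(a,w)$, add $a$ to $W$ and close all the ranges containing $a$
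\State Otherwise, multiply the mass of each open range containing $a$ by $1+1/w$
\EndFor
\State \Return the result of pruning $W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For every family of $q\ge2$ ranges with star number $s$, we have $Q_0=O\left(\frac n{\vare^2}\log\frac{s\log q}{\vare^d\delta}\right)$.
\end{theorem}
\begin{proof}
Set $\theta=n/(D(1+\ln q))$, $\Gamma=(D+1)(1+\ln q)$, and $\eta=\delta/(4sD(\Gamma+1))$. For each cell, run $\Reweight$ on the arms with label in that cell. Let $C$ be the union of the outputs, and answer each range $I$ by $T_I(C)$. We analyze one copy, with $n'$ arms.

A failed test multiplies the total open mass by $1+\pi/w\le e^{1/\theta}$. A passed test multiplies it by $1-\pi\le e^{-\pi}$. The total starts at $q$ and is at least $1$ just before the last test. So the values $\pi$ of the passed tests sum to at most $1+\ln q+n'/\theta$, and the load is at most $2n'+n/D$. The total load of all the copies is at most $3n$.

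Furthermore, no mass ever exceeds $qe^{n/\theta}\le e^\Gamma$. Consider the tests made on arms in a range $R$ while $R$ is open. All but the last of them fail, and $\ln(1+1/w)\ge1/(2w)$. These tests therefore satisfy
\begin{equation}\label{eq:open}
\sum w^{-3}\le\sum w^{-1}\le2\Gamma+1 .
\end{equation}

Now condition on $\F$. Let $S$ be the set of sound arms of this copy, and let $S^*$ be the result of pruning $S$. Each $b\in S^*$ lies in a range $R_b$ that contains no earlier arm of $S$ and no later arm of $S^*$. In particular, $|S^*|\le s$. By (P2), choose a set $\mathcal M$ of at most $s$ ranges that miss $S$ and have the same union as all the ranges that miss $S$. Call an arm \emph{risky} if it lies in a range of $\mathcal M$, or if it lies in some $R_b$ and precedes $b$. Risky arms are unsound.

Until a risky arm passes, every range of $\mathcal M$ stays open, and each $R_b$ stays open up to the arrival of $b$. Apply~\eqref{eq:open} to these at most $2s$ ranges. By Lemma~\ref{lem:test}(ii), some risky arm passes with probability at most $2s(2\Gamma+1)\eta$.

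Suppose that none does. Then every $b\in S^*$ is tested and passes, so $S^*\subseteq W$. Also, $W$ meets no range that misses $S$. Thus $W$, $S$, and $S^*$ meet the same ranges. We claim that pruning $W$ gives exactly $S^*$. Inductively, when an arm $z$ is scanned, the surviving later arms are those of $S^*$. If $z\notin S^*$, it is deleted, because all of $S^*$ remains. If $z\in S^*$, it is the only remaining arm in $R_z$, and it is kept.

Hence $C$ is a cover except with probability $2sD(2\Gamma+1)\eta$. Adding the $2sD\eta$ of Lemma~\ref{lem:cover} gives $\delta$. The expected number of samples is $O(nN)$, which is the stated bound.
\end{proof}

\section{Bandit Range Searching with a Pool of Arms}\label{sec:pool}
If the incumbent can be tested again, then no structure on the keys is needed beyond their order. In Algorithm~\ref{alg:duel}, ties between keys are broken by order of arrival.

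\begin{algorithm}[ht]
\small
\caption{$\Duel$: finds a sound arm of least key with one retained arm}\label{alg:duel}
{\bf Input:} A stream of arms with real keys, numbered $1,\dots,n'$ in order of arrival.
\begin{algorithmic}[1]
\State Set the holder $b\gets1$
\For{$a=2,\dots,n'$}
\State Let $z$ be whichever of $a$ and $b$ has the smaller key, and run $\Test(z,a-b)$
\State If $z$ passes, set $b\gets z$; otherwise, set $b$ to the other arm of the pair
\EndFor
\State \Return $b$ if it passes $\Test(b,n')$, and none otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:duel}
$\Duel$ has load at most $3n'$. Given $\F$, it errs with probability at most $3\eta$.
\end{lemma}
\begin{proof}
A sound arm that is tested is a holder at some time. Apart from the final test, its effort is at most the gap to the previous holder or the gap to the next one (or to $n'$). These gaps sum to at most $2n'$, and the final test adds $n'$.

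Let $a^*$ be the sound arm of least key. It is returned unless it loses a duel. That requires an unsound arm $z$ to pass $\Test(z,|z-a^*|)$, which has probability at most $2\eta\sum_{i\ge1}i^{-3}<3\eta$. If no arm is sound, an error requires some arm to pass a test of effort $n'$. This has probability at most $n'\cdot\eta/n'^3\le\eta$.
\end{proof}

\begin{theorem}\label{thm:pool}
\begin{itemize}
\item[(a)] For every finite collection of intervals and every $m\ge2(\tau+1)\lceil5/\vare\rceil^d$, we have $Q_m=O(\frac n{\vare^2}\log\frac\kappa\delta)$.
\item[(b)] For $\Isky$ with $d=1$ and $m\ge\lfloor1/\vare\rfloor$, we have $Q_m=O(n)$, with a constant that depends on $\vare$ and $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), follow the proof of Theorem~\ref{thm:intervals}, using $\Duel$ with the keys $p_a$ and $-p_a$ and with $\eta=\delta/(5K)$. Each of the $K$ copies retains one arm and makes its final test in step $n$. The total load is at most $6n$, and the failure probability is at most $2K\eta+3K\eta=\delta$.

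For (b), put $m^*=\lfloor1/\vare\rfloor$ and $\omega=1/(m^*+1)<\vare$. Take $\gamma=(\vare-\omega)/3$ and $\eta=\delta/(3m^*+2\lceil1/\gamma\rceil)$. Split $[0,1]$ into $m^*+1$ bands of width $\omega$. For each band \emph{except the lowest}, run $\Duel$ with keys $p_a$ on the arms that have $p_a\ge0$ and a label in that band. Answer $I$ by the returned arm in $I$ from the highest band, or by any arm in $I$ if there is no such arm. The total load is at most $3n$.

Here $s=1$. With probability at least $1-\delta$, all the copies are correct and all the representatives (defined as in Lemma~\ref{lem:cover}, for this $\gamma$) are sound. Let $b$ be a best arm in $I$. Some sound arm $r$ in $I$ has $\muhat_r\ge\mu_b-2\gamma$. If $\muhat_r$ is in the lowest band, then $\mu_b\le\omega+2\gamma\le\vare$, and every arm in $I$ is a correct answer. Otherwise, the copy that received $r$ returns an arm in $I$. Our answer $a$ then satisfies $\mu_a\ge\muhat_r-\omega-\gamma\ge\mu_b-\vare$.
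\end{proof}

\section{Lower Bounds for Streaming Range Searching}
We first extract a hard configuration from an arbitrary collection of intervals. We then build a stream on it.

\subsection{Hard Configurations}
\begin{definition}
A \emph{$(G,\ell,\chi)$-system} has $G$ groups. Group $g$ has sites (points) $x_{g,1},\dots,x_{g,\ell}$, ranges $J_{g,1},\dots,J_{g,\ell}$, and a \emph{low} and a \emph{high} distribution with a common finite support, such that:
\begin{itemize}
\item[(S1)] $x_{g,i}\in J_{g,j}$ iff $i\le j$;
\item[(S2)] the high mean exceeds the low mean by more than $\vare$ in every coordinate, and the $\chi^2$-divergence between the two distributions is at most $\chi$ in both directions;
\item[(S3)] if a range of group $g$ contains a site of another group $g'$, then the high mean of $g$ exceeds the high mean of $g'$ by more than $\vare$ in some coordinate.
\end{itemize}
\end{definition}
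An arm of group $g$ sits at one of the sites of $g$ and is either low or high. Our instances consist of such arms, padded at the end to length $n$ by arms with constant reward zero. Definition~\ref{def:correct} gives the following property.
\begin{itemize}
\item[($*$)] If $z$ is the only high arm of group $g$ in $J_{g,j}$, then a correct answer to $J_{g,j}$ contains $z$ and no other arm of group $g$.
\end{itemize}
Indeed, by (S2) and (S3), no other arm in this range has weight at least $\mu_z-\vare\one$. By (S2), condition (b) excludes the low arms of group $g$.

Let $L=\lfloor\frac1{8\vare}\rfloor\ge\vare^{-1/3}$ and $\chi_0=70\vare^2$. Adapting~\cite{BKR}, associate with each $v\in\{0,\dots,L-1\}^d$ the reward $4\vare v+\frac12\xi\one\in[0,1]^d$. Here $\xi$ is Bernoulli, with mean $\frac12$ for a low arm and $\frac12+4\vare$ for a high arm. This pair satisfies (S2), since both divergences are at most $16\vare^2/(\frac14-16\vare^2)\le\chi_0$. Systems now arise in two ways.

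First, a star of size $G$ gives a $(G,1,\chi_0)$-system, as (S3) is vacuous.

Second, call points $x_1,\dots,x_\lambda$ and ranges $J_1,\dots,J_\lambda$ a \emph{ladder} if $x_i\in J_j$ iff $i\le j$. For $G\le\min\{\lambda,L^d\}$, cut the ladder into $G$ consecutive runs of length $\lfloor\lambda/G\rfloor$, and give them lexicographically increasing vectors $v$. A later vector exceeds an earlier one in some coordinate, so this is a $(G,\lfloor\lambda/G\rfloor,\chi_0)$-system.

Every finite collection of intervals has a ladder of length $\lambda\ge U/(2\tau)$. To see this, assign each interval to a point $e_i$ in its interior. For some $e_i$ and some side of it, the assigned intervals have at least $U/(2\tau)$ distinct endpoints on that side. Ordered by distance from $e_i$, these endpoints and their intervals form a ladder.

The next lemma is an offline bound of the kind obtained in~\cite{MT,CSU}. Appendix~\ref{app:offline} gives a direct proof of the form we need.

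\begin{lemma}\label{lem:offline}
If there is a $(G,1,\chi)$-system with $G\le n/2$, then $\Qoff=\Omega(\frac n\chi\log\frac G\delta)$.
\end{lemma}

\subsection{Repeated Bisection}
\begin{lemma}\label{lem:stream}
Suppose that there is a $(G,\ell,\chi)$-system. Let $m<G$, $\rho=1-m/G$, and $\delta\le\rho/4$. For every positive integer $k$ with $2kG\le n$ and $n4^k\le G\ell$,
\[
Q_m\ \ge\ \frac{\rho n}{16\chi}\,\ln\frac{\rho^2k}{8G}.
\]
\end{lemma}
\begin{proof}
Let $t=\chi^{-1}\ln(\rho^2k/(8G))$. We may assume that $t>0$. Fix an $(\vare,\delta)$-PAC algorithm with pool size $m$. The stream we build depends on the algorithm, but not on its random choices or on the samples.

\emph{Points.} The stream has $\lfloor n/(2kG)\rfloor$ epochs, each with $2k$ rounds. A round presents one arm from each group. At the start of an epoch, each group receives a \emph{window} of $4^k-1$ consecutive sites, with indices below those of its earlier windows. There are enough sites because $\ell\ge4^kn/G$. In each round, the arm of a group sits at the middle site of the group's window. If this arm is high, the window shrinks to the sites below it. If it is low, the window shrinks to the sites above it. Thus, within a group, every low arm of the current epoch has a smaller index than every high arm presented so far.

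\emph{Distributions.} Suppose that the earlier rounds are fixed. The \emph{trial} of the next round is the stream prefix in which all $G$ arms of this round are high. If, on the trial, the algorithm draws at least $\rho Gt/4$ samples in expectation during this round, call the round \emph{costly} and keep all its arms high.

Otherwise, Markov's inequality shows that on the trial the expected number of the round's arms that are sampled more than $t$ times during the round is at most $\rho G/4$. At least $G-m=\rho G$ of its arms have been released when the round ends. Hence there is an arm $z$ of the round that, with probability at least $3\rho/4$, is released by then after at most $t$ samples. Make $z$ low and keep the other arms of the round high.

\emph{Every epoch has fewer than $k$ low arms.} Suppose that some epoch has at least $k$. Cut the stream at the end of that epoch, pad it, and call the resulting instance $\sigma$. Some group $g$ has a set $Z$ of at least $k/G$ low arms in this epoch. Let $J=J_{g,j}$, where $j$ is the largest index of a site used by $Z$. Then $J$ contains $Z$ and no high arm of group $g$.

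For $z\in Z$, obtain $\sigma^z$ from $\sigma$ by making $z$ high, without moving any point. Let $F_z$ be the event that $z$ is sampled at most $t$ times in all and is the only arm of group $g$ in the answer to $J$. Up to the end of the round of $z$, the instance $\sigma^z$ coincides with the trial of that round. By the choice of $z$ and by ($*$),
\[
\Prob_{\sigma^z}\{F_z\}\ge3\rho/4-\delta\ge\rho/2 .
\]
The event $F_z$ is determined by the first $\lfloor t\rfloor$ samples of $z$, the sample sequences of the other arms, and the algorithm's coins. Let $\Lambda$ be the likelihood ratio, high against low, of those $\lfloor t\rfloor$ samples. The Cauchy--Schwarz inequality gives
\[
\frac{\rho^2}4\le\big(\E_\sigma[\Lambda;F_z]\big)^2\le\E_\sigma[\Lambda^2]\,\Prob_\sigma\{F_z\}\le e^{\chi t}\,\Prob_\sigma\{F_z\}=\frac{\rho^2k}{8G}\,\Prob_\sigma\{F_z\}.
\]
So $\Prob_\sigma\{F_z\}\ge2G/k$ for each $z\in Z$. This is impossible, because the events $F_z$ are disjoint and $|Z|\ge k/G$.

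Every epoch therefore has more than $k$ costly rounds. The complete stream agrees with the trial of each costly round up to the end of that round. On this stream, the expected number of samples is at least
\[
\left\lfloor\frac n{2kG}\right\rfloor\cdot k\cdot\frac{\rho Gt}4\ \ge\ \frac{\rho nt}{16}.\qedhere
\]
\end{proof}

We can now prove the main result. A \emph{nest} is a set of distinct intervals with a common left endpoint.

\begin{theorem}\label{thm:tight}
Let $\I$ be any finite collection of intervals with $U\ge\vare^{-d}$, and let $n\ge d$. Then
\[
\Qoff=\Theta\left(\frac n{\vare^2}\log\frac{\min\{n,\kappa\}}\delta\right)
\quad\text{and}\quad
Q_0=\Theta\left(\frac n{\vare^2}\log\frac{\min\{n,\ \kappa\log(2+U/n)\}}\delta\right).
\]
If $\I$ consists of $\tau$ nests that occupy disjoint parts of the line and have $\lambda\ge\vare^{-d}$ intervals each, then $Q_m=\Theta(Q_0)$ for all $m\le\frac\tau2\lfloor\frac1{8\vare}\rfloor^d$.
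\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:intervals} and the naive algorithm.

For the offline lower bound, a star provides a system with $\tau$ groups, and a ladder provides one with at least $\min\{U/(2\tau),L^d\}$ groups. The product of these two numbers is at least $\vare^{-d/3}$. So the larger is at least $\max\{\tau,\vare^{-d/6}\}\ge\kappa^{1/7}$. Keep at most $\lfloor n/2\rfloor$ groups, with one site each, and apply Lemma~\ref{lem:offline}.

For both streaming bounds we use a $(G,\ell,\chi_0)$-system with
\[
G\le\kappa,\qquad G\ell\ge U/(4\tau),\qquad m\le G/2 .
\]
For general $\I$ and $m=0$, take the ladder as a single group. For the nests, each nest is a ladder of length $\lambda$. Cutting each into $L^d$ groups gives $G=\tau L^d$ and $G\ell\ge\tau\lambda/2\ge U/4$.

Let $H=\min\{n,\log(2+U/n)\}$, so that $\min\{n,\kappa\log(2+U/n)\}=\min\{n,\kappa H\}$. If $H\le\kappa^4$, this is at most $\min\{n,\kappa\}^5$, and $Q_m\ge\Qoff$ already gives the claim.

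Otherwise $H>\kappa^4\ge2^{24}$, and both $G$ and $\tau$ are at most $H^{1/4}$. Take $k=\lfloor H^{3/4}/2\rfloor$. Then $2kG\le H\le n$, and
\[
\frac{G\ell}n\ge\frac{2^H-2}{4H^{1/4}}\ge2^{H^{3/4}}\ge4^k .
\]
Also $\rho\ge1/2$, so $\rho^2k/(8G)\ge H^{1/2}/128\ge H^{1/8}$. Lemma~\ref{lem:stream} gives $Q_m=\Omega(\frac n{\vare^2}\log H)$. Averaging this with the offline bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:skyline}
For $\Isky$ with $d=1$, we have $Q_0=\Theta(\frac n{\vare^2}\log\frac n\delta)$. Moreover, fix $\vare$ such that $1/\vare$ is not an integer, and fix $\delta\le\vare/4$. Then, as $n\to\infty$,
\[
Q_m=\Theta(n\log n)\ \text{ if }m<\lfloor1/\vare\rfloor,\qquad Q_m=\Theta(n)\ \text{ if }m\ge\lfloor1/\vare\rfloor,
\]
with constants that depend on $\vare$ and $\delta$.
\end{theorem}
\begin{proof}
The upper bounds come from the naive algorithm and Theorem~\ref{thm:pool}(b). Applying Theorem~\ref{thm:tight} to a sufficiently large finite subcollection gives the lower bound on $Q_0$, and also $Q_m=\Omega(n)$ for all $m$.

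Let $G=\lfloor1/\vare\rfloor$ and $m<G$. Choose $\Delta$ with $\vare<\Delta<1/G$, and put $u_g=(1-G\Delta)/2+g\Delta\in(0,1)$ for $0\le g\le G$. Give group $g$ Bernoulli distributions with low mean $u_{g-1}$ and high mean $u_g$. The collection $\Isky$ has ladders of every length. So it has a $(G,\ell,\chi)$-system for every $\ell$, where $\chi$ depends only on $\vare$. Since $\rho\ge1/G>\vare\ge4\delta$, Lemma~\ref{lem:stream} applies with $k=\lfloor n/(2G)\rfloor$ and gives $Q_m=\Omega(n\log n)$.
\end{proof}

\section{Conclusion and Future Work}
Sampling each arm only on arrival adds a term of order $\frac n{\vare^2}\log\log(2+U/n)$ to the cost of bandit range searching, up to the cost of naive sampling. The term vanishes if the points are known in advance, or if the pool is large enough to hold a cover.

For general families and fixed $\vare$ and $d$, Theorem~\ref{thm:general} and Lemma~\ref{lem:offline} (applied to a star) give $Q_0=O(\Qoff+n\log\log q)$. We do not know whether the two remedies extend to this generality. Does knowing the points in advance always remove the extra term? Does a pool of $O(s)$ arms per cell always give $O(\frac n{\vare^2}\log\frac s{\vare^d\delta})$ samples?

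\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
Call batch $j$ \emph{inaccurate} if $\|X_j-\mu_a\|_\infty>\gamma_j$. By Hoeffding's inequality, a union bound over the coordinates, and $(32/25)^j\ge1+j/4$, this has probability at most
\[
2d\exp\left(-\frac{N\gamma^2}{50}\left(\frac{32}{25}\right)^j\right)\le\eta^2e^{-12-3j}\le\eta^2\,16^{-j-1}.
\]
Apart from the coin, stage $j$ can fail only if batch $j-1$ or batch $j$ is inaccurate.

(i) An arm is unsound with probability at most $\eta+\eta^2/15\le2\eta$. By the Borel--Cantelli lemma, $X_j\to\mu_a$ almost surely. A sound arm then has $\|X_0-\mu_a\|_\infty\le\sum_{j\ge1}(\gamma_j+\gamma_{j-1})\le\gamma$.

(ii) The arms are independent, and $\F$ conditions on each arm separately, so they stay independent. Fix $i\ge1$. If an unsound arm succeeds in stages $1,\dots,i$, then some batch $j\ge i$ is inaccurate. This last event is independent of the label $X_0$ and has probability at most $\eta^216^{-i}$. Because of the coin, the arm is unsound with probability at least $\eta$ whatever its label is. Dividing, we get for every unsound arm
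\begin{equation}\label{eq:tail}
\Prob\{\text{stages }1,\dots,i\text{ succeed}\mid\F\}\le\eta\,16^{-i}.
\end{equation}
For $i=1+\lfloor\log w\rfloor$ we have $2^i>w$, so the right side is at most $\eta w^{-3}$.

(iii) Batches $0,\dots,i$ contain fewer than $2^{i+1}N$ samples, which is at most $4wN$ for $i=1+\lfloor\log w\rfloor$. Batches $0$ and $1$ contain $3N$ samples. For $i\ge1$, batch $i+1$ is drawn only if stages $1,\dots,i$ succeed. By~\eqref{eq:tail}, the expected excess of an unsound arm is at most $\sum_{i\ge1}2^{i+1}N\cdot\eta16^{-i}\le\eta N$. \qed

\subsection{Proof of Lemma~\ref{lem:offline}}\label{app:offline}
Put $M=\lfloor n/G\rfloor\ge2$ arms at the site of each group. Make each of them high with probability $1/M$, independently, and pad the instance. Consider an $(\vare,\delta)$-PAC algorithm with finite expected sample count, and let $\mathcal T$ be its transcript, including its coins. Let $a_g$ be the arm of group $g$ in its answer to $J_{g,1}$ if there is exactly one, and the first arm of the group otherwise. Let $N_a$ be the number of samples drawn from arm $a$, and let $\Lambda_a$ be their likelihood ratio, high against low. Given $\mathcal T$, the types of the arms are independent, and the odds that $a$ is high are $\Lambda_a/(M-1)$.

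Let $\beta=32\delta/G\le1/2$. For an arm $a$ of group $g$, let $E_a$ be the event that the whole group is low, $a\ne a_g$, and $\Lambda_a\ge\beta$. Let $Y\in[0,1]$ be the average of $\Prob\{E_a\mid\mathcal T\}$ over the $GM$ arms.

By ($*$), the algorithm errs if group $g$ has exactly one high arm and this arm is not $a_g$. Given $\mathcal T$, these events are independent across the groups, and their probabilities are
\[
f_g=\Prob\{\text{group $g$ is all low}\mid\mathcal T\}\sum_{a\in g,\ a\ne a_g}\frac{\Lambda_a}{M-1}\ \ge\ \frac\beta M\sum_{a\in g}\Prob\{E_a\mid\mathcal T\}.
\]
Thus $\sum_gf_g\ge32\delta Y$, and $\delta\ge\E[1-e^{-32\delta Y}]\ge16\delta\,\E Y$. That is, $\E Y\le1/16$.

Without the condition $\Lambda_a\ge\beta$, the average probability of $E_a$ would be $(1-1/M)^{M+1}\ge1/8$. Hence
\[
\sum_a\Prob\{a\text{ is low and }\Lambda_a<\beta\}\ge GM/16 .
\]
Conditioned on $a$ being low, we have $\E\Lambda_a\le1$. Under the same conditioning, Wald's identity gives $\E[-\ln\Lambda_a]\le\chi\,\E N_a$, because the Kullback--Leibler divergence is at most the $\chi^2$-divergence. So $\E\,\phi(\Lambda_a)\le\chi\,\E N_a$ for the function $\phi(u)=u-1-\ln u$. This function is nonnegative, and $\phi(u)\ge\frac14\ln\frac1u$ for $u\le\frac12$. Therefore
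\[
\chi\sum_a\E N_a\ \ge\ \frac14\ln\frac1\beta\cdot\frac{GM}{16}\ \ge\ \frac n{128}\ln\frac G{32\delta}\ \ge\ \frac n{768}\ln\frac G\delta ,
\]
where the last step uses $G/\delta\ge64$. The same bound then holds for some instance in the support of the distribution. \qed

\end{document}
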